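\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zo}{\mathbf{z}_o^{*}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\Sb}{\mathbb{S}_b}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
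\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{datamodel}{Data Model}

\begin{document}

\title{Null Space Learning in the Presence of Sparse Corruption: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a matrix of the form
\[
\bA = \bB + \bS \:,
\]
where $\bB$ has linearly dependent columns and $\bS$ is a sparse corruption. Rahmani and Atia gave two conditions under which minimizing $\|\bA\bz\|_1$ over a hyperplane returns the same null vector of $\bB$ as an oracle that knows $\bB$. In this paper, their theorem is proved by comparing two explicit vectors entry by entry. The proof uses only the triangle and Cauchy--Schwarz inequalities, and needs no derivatives, optimality conditions or duality. It also gives a stronger result: a single weaker condition suffices, its constant is sharp, and the cost grows linearly with the distance to the null space. Finally, we show that a term is missing from the probabilistic corollary that was drawn from the theorem, and we prove a corrected version.
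\end{abstract}

\section{Introduction}
Robust Principal Component Analysis (PCA) seeks low-dimensional structure in corrupted data. Rahmani and Atia \cite{RA} proposed a method for data in which scattered entries and whole columns are corrupted at the same time. It accepts a column as an inlier if a combination of the other columns matches it in most entries. The method rests on the ability of $\ell_1$-norm minimization to find a linear dependence among the columns of a matrix $\bB$ when only $\bA = \bB + \bS$ is observed. The main theorem of \cite{RA} (Theorem 2 there) gives conditions for this, and we give a short proof of that theorem.

\subsection{Null space learning}
Given a vector $\bv$, the null space learning program is\footnote{All references to \cite{RA} are to its arXiv version. There, (\ref{eq:main}) is printed with $\mathbf{D}$ in place of $\bA$, while the theorem and its proof use $\bA$.}
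\begin{equation}
\min_{\bz} \; \|\bA\bz\|_1 \quad \text{s.t.} \quad \bv^T\bz = 1 \:.
\label{eq:main}
\end{equation}
It is measured against the oracle program
\begin{equation}
\min_{\bz} \; \|\bS\bz\|_1 \quad \text{s.t.} \quad \bv^T\bz = 1 \:, \quad \bB\bz = \mathbf{0} \:.
\label{eq:oracle}
\end{equation}
Oracle programs of this kind were used earlier for subspace recovery \cite{ZL} and subspace clustering \cite{iP}. The conditions in \cite{RA,iP}, like the later ones in \cite{LRL}, involve the permeance statistic of \cite{LMTZ}.

The only proof of the theorem that we know of is the perturbation analysis in \cite{RA}. A Taylor expansion yields a first-order optimality condition for (\ref{eq:oracle}), and a second expansion yields the directional derivative of the cost of (\ref{eq:main}). The required inequality is then divided into two, the perturbation is divided into three components, and the resulting extremal problems are bounded under two different normalizations. The argument takes about twenty-five numbered displays.

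\subsection{Sparse vectors in a subspace}
Program (\ref{eq:main}) is also used to find sparse vectors in a subspace, and the arguments closest to ours come from that setting. Spielman, Wang and Wright \cite{SWW} compare a feasible point with its orthogonal projection on a target subspace that contains $\bv$. Demanet and Hand \cite[Lemma 5]{DH} argue similarly for a one-dimensional target. Moving a competitor into a smaller feasible set is also the idea behind exact penalization \cite{Clarke}.

The arguments of \cite{SWW,DH} do not give the theorem of \cite{RA}. They apply the triangle inequality to every row that does not vanish on the target, which here would produce a sum of norms $\sum_i \|\ba_i\|$ over all corrupted rows. The theorem involves the norm of a signed sum $\sum_i \pm\ba_i$, which can be far smaller. In \cite{RA}, this cancellation is obtained from the first-order analysis.

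\subsection{Notation}
The rows of $\bA$, $\bB$ and $\bS$ are $\ba_i$, $\bb_i$ and $\bs_i$, written as column vectors. The Euclidean norm is $\|\cdot\|$, the associated distance is $\dist$, and $\be_i$ is a standard basis vector. We write $\calN_b$ for the null space of $\bB$, $\calR_b$ for its row space, and $\Sb$ for the unit sphere of $\calR_b$. The orthogonal projections of $\bv$ on $\calN_b$ and $\calR_b$ are $\bp$ and $\bq$, respectively.

\subsection{Data model}
\begin{datamodel}
\label{model}
The matrix $\bA \in \mathbb{R}^{N_1 \times n}$ equals $\bB + \bS$, where $\bB \neq \mathbf{0}$, and $\zo$ is an optimal point of (\ref{eq:oracle}).
\end{datamodel}

If $\bB = \mathbf{0}$, the two programs are identical and there is nothing to prove. The full rank assumption on $\bA$ made in \cite{RA} is not needed. Since $\bp^T\zo = \bv^T\zo = 1$, we have $\bp \neq \mathbf{0}$. The angle $\theta \in [0,\pi/2)$ between $\bv$ and $\calN_b$ is given by $\tan\theta = \|\bq\|/\|\bp\|$.

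\subsection{Summary of contributions}
\begin{itemize}
\item We prove the theorem of \cite{RA} from first principles by a single comparison of two vectors. Adding a large multiple of $\zo$ to both vectors captures the cancellation without any first-order analysis.

\item The comparison gives an inequality that is valid for all data and all feasible points. It replaces the two conditions of \cite{RA} by a weaker one with a sharp constant.

\item We give a counterexample to the probabilistic corollary \cite[Lemma 1]{RA} as it is stated, and we correct it. The proof of the theorem does not depend on this part.
\end{itemize}

\subsection{Paper organization}
Section \ref{sec:det} states the theorem and the inequality behind it. Section \ref{sec:random} treats the random model. The appendix contains the proofs.

\section{Null space learning from sparsely corrupted data}
\label{sec:det}
On $\calN_b$, the costs of (\ref{eq:main}) and (\ref{eq:oracle}) agree. The question is therefore whether a feasible point can gain anything by leaving $\calN_b$.

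\subsection{Theoretical result}
Partition the row indices into
\begin{align*}
\calI &= \{ i : \bs_i = \mathbf{0} \} \:, \\
\calJ &= \{ i : \bs_i \neq \mathbf{0}, \; \bs_i^T\zo = 0 \} \:, \\
\calK &= \{ i : \bs_i^T\zo \neq 0 \} \:.
\end{align*}
These are the sets $\calL_S$, $\calL_S^c \cap \calL_{\zo}$ and $\calL_{\zo}^c$ of \cite{RA}. For $i \in \calK$, let $\sigma_i = \sgn(\bs_i^T\zo)$, and define
\[
\alpha = \sum_{i \in \calK} \sigma_i \ba_i \:, \qquad
M = \sum_{i \in \calJ} \|\bs_i\| + \|\alpha\| \:.
\]

\begin{theorem}[Rahmani and Atia]
\label{thm:RA}
Under Data Model \ref{model}, suppose that
\begin{align}
\frac{1}{2} \inf_{\delta \in \Sb} \bigg( \sum_{i \in \calI} |\bb_i^T\delta| - 2 \sum_{i \in \calJ} |\bb_i^T\delta| \bigg) &> M \:, \label{eq:c1} \\
\frac{\|\bp\|}{2\|\bq\|} \inf_{\delta \in \Sb} \sum_{i \in \calI} |\bb_i^T\delta| &> M \:, \label{eq:c2}
\end{align}
where (\ref{eq:c2}) is omitted if $\bq = \mathbf{0}$. Then (\ref{eq:main}) and (\ref{eq:oracle}) have the same optimal points. In particular, $\zo$ is optimal for (\ref{eq:main}), and it is the only optimal point of (\ref{eq:main}) if it is the only one of (\ref{eq:oracle}).
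\end{theorem}

Our proof gives the following stronger statement, in which
\[
\gamma = \inf_{\delta \in \Sb} \bigg( \sum_{i \in \calI} |\bb_i^T\delta| - \sum_{i \in \calJ} |\bb_i^T\delta| \bigg) \:.
\]

\begin{theorem}
\label{thm:gap}
Under Data Model \ref{model}, every $\bz$ with $\bv^T\bz = 1$ satisfies
\begin{equation}
\|\bA\bz\|_1 - \|\bA\zo\|_1 \ge \Big( \gamma - \frac{M}{\cos\theta} \Big) \dist(\bz, \calN_b) \:.
\label{eq:gap}
\end{equation}
\end{theorem}

Thus, the conclusion of Theorem \ref{thm:RA} already holds when $\gamma\cos\theta > M$.

\smallbreak
\noindent\emph{Insight for the proof:} Instead of comparing $\bz$ with $\zo$, we compare it with the nearest point $\bz - \bh$ that is feasible for the oracle. That point costs at least as much as $\zo$ by definition, and the step $\bh$ is controlled by $\dist(\bz,\calN_b)$, however far $\bz$ is from $\zo$. Adding a large multiple of $\zo$ to both points gives the rows in $\calK$ the signs $\sigma_i$, so these rows contribute exactly $\alpha^T\bh$ to the difference. This is the familiar linearity of the $\ell_1$-norm on an orthant. The vector $\bh$ is implicit in \cite{RA} as the sum of two of the three components of the perturbation. The third component, for which the optimality condition is needed there, does not arise here.

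\begin{remark}
The constant in (\ref{eq:gap}) is sharp for every $\theta \in (0,\pi/2)$. For $g > 0$, take
\[
\bB = \begin{bmatrix} g & 0 \\ 0 & 0 \end{bmatrix}, \;\;
\bS = \begin{bmatrix} 0 & 0 \\ -\cos\theta & \sin\theta \end{bmatrix}, \;\;
\bv = \begin{bmatrix} \sin\theta \\ \cos\theta \end{bmatrix}.
\]
Then $\zo = (0, 1/\cos\theta)^T$, $\gamma = g$ and $M = 1$. The feasible point with first coordinate $u$ has cost $g|u| + |\sin\theta - u|/\cos\theta$, so (\ref{eq:gap}) is an equality for $0 \le u \le \sin\theta$. Hence $\zo$ is the unique optimal point of (\ref{eq:main}) exactly when $g\cos\theta > 1$. By comparison, (\ref{eq:c1}) and (\ref{eq:c2}) require $g > 2\max(1,\tan\theta)$.
\end{remark}

\section{Sparse approximation with random rows}
\label{sec:random}
When $\bv$ is a standard basis vector, (\ref{eq:main}) is the $\ell_1$ regression of one column of $\bA$ on the others, called sparse approximation in \cite{RA}. It is studied there under the following model.

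\begin{assumption}
\label{asm}
The matrix $\bS$, the vectors $\bv$ and $\zo$, and the subspace $\calR_b$ are fixed, and the dimension $r$ of $\calR_b$ satisfies $2 \le r \le N_1$. The rows of $\bB$ are drawn independently and uniformly from $\Sb$.
\end{assumption}

Let $m = |\calI|$ and $k = |\calK|$. For $t_1 \ge 0$ and $t_2 > 1$, define
\begin{align*}
\xi &= \sqrt{\frac{2}{\pi}} \frac{m}{\sqrt{r}} - 2\sqrt{m} - t_1 \sqrt{\frac{m}{r-1}} \:, \\
\eta &= \sum_{i \in \calJ} \|\bs_i\| + t_2\sqrt{k} \:, \qquad
\beta = \Big\| \sum_{i \in \calK} \sigma_i \bs_i \Big\| \:, \\
\epsilon_1 &= e^{-t_1^2/2} \:, \qquad
\epsilon_2 = e^{-r(t_2^2 - \log t_2^2 - 1)/2} \:.
\end{align*}
Lemma 1 of \cite{RA} asserts that $\zo$ solves (\ref{eq:main}) with probability at least $1 - \epsilon_1 - \epsilon_2$ if
\begin{equation}
\frac{\xi}{2} > |\calJ| + \eta \quad \text{and} \quad \frac{\|\bp\|}{2\|\bq\|} \, \xi > \eta \:.
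\label{eq:printed}
\end{equation}
These conditions leave out $\beta$, the contribution of $\bS$ to $\alpha$.

\begin{remark}
The conditions (\ref{eq:printed}) are not sufficient. Let $N_1 = 101$, $n = 3$, $\bv = \be_1$ and $t_1 = t_2 = 3$. Let $\calN_b$ be spanned by $\zo = (1,1,0)^T$, and let the only non-zero entry of $\bS$ be $\bS(1,2) = 102$. Then $\bA$ has full rank almost surely, $\calJ$ is empty, $\|\bp\| = \|\bq\|$, $\eta = 3$ and $\xi = 100/\sqrt{\pi} - 50 > 6$. So (\ref{eq:printed}) holds, and $1 - \epsilon_1 - \epsilon_2 > 0.98$. However, $\zo$ is never optimal, because $\|\bA\be_1\|_1 \le 101 < 102 = \|\bA\zo\|_1$.
\end{remark}

The following lemma restores the missing term. Its hypothesis is implied by (\ref{eq:printed}) with $\eta + \beta$ in place of $\eta$.

\begin{lemma}
\label{lem:random}
Under Data Model \ref{model} and Assumption \ref{asm}, if
\[
(\xi - |\calJ|) \cos\theta > \eta + \beta \:,
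\]
then (\ref{eq:main}) and (\ref{eq:oracle}) have the same optimal points with probability at least $1 - \epsilon_1 - \epsilon_2$.
\end{lemma}

\section{Appendix}
The first two subsections form the complete proof of the theorem of \cite{RA}.

\subsection{Proof of Theorem \ref{thm:RA}}
By (\ref{eq:c2}), $\frac{1}{2} \inf_{\delta \in \Sb} \sum_{i \in \calI} |\bb_i^T\delta| \ge M\tan\theta$, and this holds trivially if $\bq = \mathbf{0}$. Adding it to (\ref{eq:c1}) gives
\[
\gamma > M(1 + \tan\theta) \ge M/\cos\theta \:.
\]
By (\ref{eq:gap}), which is proved next, every feasible point outside $\calN_b$ costs strictly more than $\zo$. On $\calN_b$, the two programs coincide. \qed

\subsection{Proof of Theorem \ref{thm:gap}}
Let $\bd$ be the orthogonal projection of $\bz$ on $\calR_b$, so that $\|\bd\| = \dist(\bz,\calN_b)$. For $t > 0$, put
\[
\bh = \bd - \frac{\bq^T\bd}{\|\bp\|^2} \, \bp \:, \qquad
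\bx = \bz + t\zo \:, \qquad
\by = \bx - \bh \:.
\]
Then $\bB\bh = \bB\bd = \bB\bx$ and $\bv^T\bh = 0$. Since $\bd \perp \bp$, we also have $\|\bh\| \le \|\bd\| \sqrt{1 + \tan^2\theta} = \|\bd\|/\cos\theta$.

The point $\by/(1+t)$ is feasible for (\ref{eq:oracle}), so $\|\bA\by\|_1 \ge (1+t)\|\bA\zo\|_1$. The triangle inequality gives $\|\bA\bx\|_1 \le \|\bA\bz\|_1 + t\|\bA\zo\|_1$. Subtracting,
\begin{equation}
\|\bA\bz\|_1 - \|\bA\zo\|_1 \ge \sum_i \big( |\ba_i^T\bx| - |\ba_i^T\by| \big) \:.
\label{eq:rows}
\end{equation}
Consider the $i^{\text{th}}$ term of the sum.
\begin{itemize}
\item If $i \in \calI$, it equals $|\bb_i^T\bd|$, since $\ba_i = \bb_i$ and $\bB\by = \mathbf{0}$.

\item If $i \in \calJ$, it is at least $-|\ba_i^T\bh| \ge -|\bb_i^T\bd| - \|\bs_i\| \|\bh\|$.

\item If $i \in \calK$, then $\ba_i^T\zo = \bs_i^T\zo \neq 0$. For all large $t$, both $\ba_i^T\bx$ and $\ba_i^T\by$ therefore have sign $\sigma_i$, and the term equals $\sigma_i\ba_i^T\bh$. These terms add up to $\alpha^T\bh \ge -\|\alpha\| \|\bh\|$.
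\end{itemize}
For large $t$, the sum in (\ref{eq:rows}) is thus at least $\gamma\|\bd\| - M\|\bh\| \ge (\gamma - M/\cos\theta)\|\bd\|$. \qed

\subsection{Proof of Lemma \ref{lem:random}}
Let $\Pi = \inf_{\delta \in \Sb} \sum_{i \in \calI} |\bb_i^T\delta|$ and $\bw = \sum_{i \in \calK} \sigma_i\bb_i$. Then $\gamma \ge \Pi - |\calJ|$ and $\|\alpha\| \le \|\bw\| + \beta$. By Theorem \ref{thm:gap}, the lemma follows from
\[
\Prob(\Pi < \xi) \le \epsilon_1 \quad \text{and} \quad \Prob\big(\|\bw\| > t_2\sqrt{k}\big) \le \epsilon_2 \:.
\]
Both estimates are known, and \cite{RA} quotes them from \cite{LMTZ,FR}. We recall the standard arguments.

For $\delta \in \Sb$, the mean $c = \E|\bb_i^T\delta|$ equals $\sqrt{2/\pi}\,/\,\E\|\bg\|$, where $\bg$ is a standard normal vector in $\calR_b$ independent of $\bB$. Thus $c \ge \sqrt{2/(\pi r)}$. With independent random signs $\varepsilon_i$, the symmetrization and contraction inequalities \cite{LT} give
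\[
\E \sup_{\delta \in \Sb} \sum_{i \in \calI} \big( c - |\bb_i^T\delta| \big)
\le 2\,\E \Big\| \sum_{i \in \calI} \varepsilon_i \bb_i \Big\| \le 2\sqrt{m} \:,
\]
that is, $\E\,\Pi \ge mc - 2\sqrt{m}$. Next, we use concentration on products of spheres \cite{MW,Ledoux}: a function $F$ on $\Sb^m$ that is $L$-Lipschitz in the Euclidean metric satisfies
\[
\Prob\big( F < \E F - t_1 L/\sqrt{r-1} \big) \le e^{-t_1^2/2} \:.
\]
Since $\Pi$ is $\sqrt{m}$-Lipschitz, the first estimate follows.

For the second, we may assume $k \ge 1$. For $\bu \in \calR_b$, the odd moments of $\bu^T\bb_i$ vanish, and its moment of order $2j$ is $(2j-1)!!\,\|\bu\|^{2j} / \prod_{l=0}^{j-1}(r+2l)$. Hence $\E\, e^{\bu^T\bb_i} \le e^{\|\bu\|^2/(2r)}$. The signs $\sigma_i$ are not random, so with $\lambda = 1 - t_2^{-2}$,
\[
\E\, e^{\lambda r\|\bw\|^2/(2k)} = \E\, e^{\sqrt{\lambda r/k}\;\bg^T\bw} \le \E\, e^{\lambda\|\bg\|^2/2} = t_2^{\,r} \:.
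\]
By Markov's inequality, $\Prob(\|\bw\| > t_2\sqrt{k}) \le t_2^{\,r} e^{-\lambda r t_2^2/2} = \epsilon_2$. \qed

\begin{thebibliography}{99}

\bibitem{RA}
M.~Rahmani and G.~K. Atia, ``Low rank matrix recovery with simultaneous presence of outliers and sparse corruption,'' arXiv:1702.01847, 2017.

\bibitem{ZL}
T.~Zhang and G.~Lerman, ``A novel M-estimator for robust PCA,'' \emph{J. Mach. Learn. Res.}, vol.~15, 2014, arXiv:1112.4863.

\bibitem{iP}
M.~Rahmani and G.~K. Atia, ``Innovation pursuit: A new approach to subspace clustering,'' arXiv:1512.00907, 2015.

\bibitem{LRL}
W.~Li, M.~Rahmani, and P.~Li, ``Provable data clustering via innovation search,'' arXiv:2108.06888, 2021.

\bibitem{LMTZ}
G.~Lerman, M.~B. McCoy, J.~A. Tropp, and T.~Zhang, ``Robust computation of linear models by convex relaxation,'' \emph{Found. Comput. Math.}, vol.~15, 2015, arXiv:1202.4044.

\bibitem{SWW}
D.~A. Spielman, H.~Wang, and J.~Wright, ``Exact recovery of sparsely-used dictionaries,'' in \emph{Proc. Conf. Learning Theory}, 2012, arXiv:1206.5882.

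\bibitem{DH}
L.~Demanet and P.~Hand, ``Scaling law for recovering the sparsest element in a subspace,'' \emph{Inf. Inference}, vol.~3, 2014, arXiv:1310.1654.

\bibitem{Clarke}
F.~H. Clarke, \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.

\bibitem{FR}
S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{LT}
M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991, Chs.~4 and 6.

\bibitem{MW}
C.~E. Mueller and F.~B. Weissler, ``Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere,'' \emph{J. Funct. Anal.}, vol.~48, 1982.

\bibitem{Ledoux}
M.~Ledoux, \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001, Ch.~5.

\end{thebibliography}

\end{document}
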